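# The Minimax Error of Truthful Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the mean of an unknown distribution on $[0,1]$ from samples held by strategic agents with single-peaked utilities. Caragiannis, Procaccia, and Shah (2016) showed that the best worst-case limiting mean squared error of a generalized median is $1/16$. We ask whether other truthful estimators do better, and find that they do. Our main result is that the minimax mean squared error over *all* truthful estimators converges to
$$V=\frac{\ln 2}{8}-\frac{3-2\sqrt2}{4}=0.04375\ldots$$
The lower bound holds for every sample size and allows randomization. It is matched, up to $O(n^{-1/2})$, by an explicit lottery over generalized medians, and also by an explicit deterministic estimator that is not anonymous.

## 1. Introduction

Estimating a population mean is easy when the samples can be trusted. It is harder when each sample belongs to someone who cares about the estimate. Suppose that a town polls random residents on the share of its budget that should go to parks, and adopts the average answer. A resident who wants more than the average will exaggerate, so the poll no longer measures what it was meant to measure.

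A *truthful* estimator gives nobody a reason to do this. The standard examples are the generalized medians of Moulin (1980), which add fixed "phantom" values to the reports and return the median of the combined list. Caragiannis, Procaccia, and Shah (2016, Theorem 4.5) analyzed them for distributions on $[0,1]$. Among sequences of generalized medians whose phantoms have a limiting distribution, the smallest worst-case limiting mean squared error is $1/16$, and evenly spaced phantoms attain it.

Generalized medians are deterministic and treat all agents alike. Truthfulness requires neither property. This leads to our question:

> *What is the smallest worst-case mean squared error that any truthful estimator of the mean can achieve?*

### 1.1. Our Results

Our first result (Theorem 3.1) is that every truthful estimator has worst-case error at least $V\approx0.04375$. It assumes neither determinism nor anonymity, and it holds for every number of samples.

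Our main result (Theorem 4.3) shows that $V$, which is about 30% below $1/16$, is the exact limit. We first give a lottery over generalized medians whose expected squared distance from the sample mean is at most $V$ on every input. We then remove the randomness, using half of the samples in place of the coin flips. The agents who hold these samples could try to manipulate the coins, so the lottery has to be designed with this step in mind. Thus, giving up either determinism or anonymity lowers the optimum from $1/16$ to $V$, and giving up both gains nothing more.

### 1.2. Related Work

The closest work is that of Caragiannis, Procaccia, and Shah (2016), whose model we use and who point out that dropping anonymity is difficult. Jennings et al. (2021) extend their minimax result to other norms and to weighted voters. Caragiannis, Christodoulou, and Protopapas (2022) show that evenly spaced phantoms stay within $1/4$ of the sample mean on every input, and that no deterministic truthful rule guarantees less. Our deterministic estimator is consistent with this, because its error is averaged over the samples.

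Ehlers et al. (2002) characterize unanimous truthful randomized rules through random phantoms, and Peters et al. (2014) decompose such rules into deterministic ones. Lemmas 2.1 and 2.2 are elementary parts of this theory and of Moulin's. Our contribution is to solve the resulting optimization problem.

Feldman and Wilf (2013) and Huang et al. (2026) study multiplicative guarantees for squared error. The rule of Feldman and Wilf returns the mean or a random report, with equal probability. It is truthful for agents who minimize expected distance, a weaker requirement than ours, and its worst-case limiting error in our setting is $1/8$.

Our derandomization uses lexicographic Boolean functions, which are familiar from edge isoperimetry (Ellis et al., 2019). The case $s=1/2$ of Lemma B.1 is the known bound of $4/3$ on their total influence (see Hod, 2017). Realizing a prescribed distribution by monotone Boolean functions is studied, for a different purpose, by Ahlberg and Steif (2017).

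## 2. Model and Truthful Estimators

Each of $n$ agents holds an independent sample $x_i$ from a distribution $D$ on $[0,1]$. We write $S(t)=\Pr[x_i>t]$ for its survival function and $\mu=\int_0^1S$ for its mean. The utility $u_i$ of agent $i$ is *single-peaked*: it is nondecreasing up to $x_i$ and nonincreasing afterwards.

A possibly randomized estimator $g$ is *truthful* if $\mathbb E\,u_i(g(\mathbf x))\ge\mathbb E\,u_i(g(\mathbf x_{-i},x_i'))$ for all $\mathbf x\in[0,1]^n$, all $i$, all $x_i'\in[0,1]$, and all bounded $u_i$ that are single-peaked around $x_i$. It is *anonymous* if it ignores the order of the reports, and *range-respecting* if $\min\mathbf x\le g(\mathbf x)\le\max\mathbf x$. The deterministic estimators with all three properties are exactly the generalized medians (Moulin, 1980).

Let $\mathrm{MSE}(g,D)=\mathbb E(g(\mathbf x)-\mu)^2$ and $\mathrm{MMSE}(g)=\sup_D\mathrm{MSE}(g,D)$. We may assume that outputs lie in $[0,1]$, since projecting onto $[0,1]$ preserves truthfulness and does not increase the error. For a random variable $Y\in[0,1]$ and a number $\nu$,
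$$\mathbb E(Y-\nu)^2=\nu^2+2\int_0^1(t-\nu)\Pr[Y>t]\,dt.\tag{1}$$

We can therefore study an estimator one threshold at a time. For $t\in[0,1)$, let $\xi_i(t)=\mathbf 1[x_i>t]$.

**Lemma 2.1.** *Suppose that each $t\in[0,1)$ is accepted or rejected according to a Boolean function $f_t(\xi(t))$ that is nondecreasing in every bit and nonincreasing in $t$. Then the supremum of the accepted thresholds ($0$ if there are none) is a truthful estimator. It is range-respecting if $f_t(\mathbf 0)=0$ and $f_t(\mathbf 1)=1$ for all $t$.*

*Proof.* The accepted thresholds form an initial interval, with endpoint $y$. If $x_i<y$, each $t\in(x_i,y)$ is accepted although $\xi_i(t)=0$. It stays accepted after any misreport by $i$, so she cannot lower the output. Symmetrically, she cannot raise it if $x_i>y$. The last claim is immediate. ∎

**Lemma 2.2.** *If $g$ is truthful, then $\Pr[g(\mathbf x)>t]$ depends on $\mathbf x$ only through $\xi(t)$.*

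*Proof.* The utility $y\mapsto\mathbf 1[y>t]$ is single-peaked around every point above $t$. Hence all reports above $t$ give agent $i$ the same value of this probability. For reports at most $t$, use $\mathbf 1[y\le t]$. Now change the reports one at a time. ∎

Throughout, we use the constants
$$b=1/\sqrt2,\qquad p=b-1/2,\qquad L=\ln\sqrt2 .$$
They satisfy $p^2=1/4-p$ and $V=L/4-p^2$.

## 3. Symmetric Two-Point Distributions

By Lemma 2.2, at a threshold that splits the population in half, a truthful estimator cannot tell where the two halves are. This already gives the optimal lower bound. Part (ii) below takes limits in the same order, and over the same distributions, as Caragiannis, Procaccia, and Shah.

**Theorem 3.1.** *The following hold for possibly randomized truthful estimators.*

*(i) For every $n$ and every $g$, $\mathrm{MMSE}(g)\ge V$.*

*(ii) For every sequence $\{g_n\}$, $\sup_D\limsup_n\mathrm{MSE}(g_n,D)\ge V$, even if $D$ must have a strictly increasing CDF.*

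*(iii) For even $n$, $\sup_{\mathbf x}\mathbb E(g(\mathbf x)-\bar x)^2\ge V$, where $\bar x$ is the sample mean.*

*Proof.* Let $D_x$ be uniform on $\{0,x\}$ and $D_x'$ uniform on $\{1-x,1\}$. By Lemma 2.2, we can define $f(t)$ as the probability that the output exceeds $t$ when the bits $\xi_i(t)$ are independent fair coins. Apply (1) to $g$ under $D_x$ and to $1-g$ under $D_x'$, and discard the nonnegative part of the integral over $t\ge x$:
$$\mathrm{MSE}(g,D_x)\ge\frac{x^2}4+\int_0^x(2t-x)f(t)\,dt,$$
$$\mathrm{MSE}(g,D_x')\ge\frac{x^2}4+\int_0^x(2t-x)(1-f(1-t))\,dt.$$

Draw $x$ from $[1/2,b]$ with density $x^{-3}$. Then $\mathbb Ex^2=L$, and
$$w(t):=\mathbb E\big[(2t-x)\mathbf 1[x>t]\big]=\begin{cases}2(t-1+b),&t\le1/2,\\2(b-t),&1/2\le t\le b,\\0,&t\ge b.\end{cases}$$
The expected sum of the two errors is at least
$$\frac L2+\int_0^1\big[w(t)f(t)+w(1-t)(1-f(t))\big]dt\ \ge\ \frac L2+\int_0^1\min\{w(t),w(1-t)\}\,dt.$$
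The interval $[1-b,b]$ contributes $2p^2$ to the last integral. Each outer interval contributes $-(1-b)^2=-2p^2$. The total is $L/2-2p^2=2V$, which proves (i).

For (ii), mix each distribution with the uniform distribution, giving the latter weight $\theta>0$. At every threshold used above, the bits now have the common bias $(1-\theta)/2+\theta(1-t)$, and the means move by at most $\theta$. The same argument gives average error at least $V-2\theta$ for every $n$. Apply the reverse Fatou lemma and let $\theta\to0$.

For (iii), use the inputs in which the first $n/2$ agents hold the larger of the two values and the others hold the smaller. Define $f(t)$ using this fixed vector of bits. ∎

## 4. Distributions with Bounded Support

We now specify the probability $h(t,s)$ with which the output should exceed $t$ when a fraction $s$ of the reports do. The proof of Theorem 3.1 leaves no slack at $s=1/2$, and the constants below are chosen so that the error is stationary in $s$ there. Let
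$$\gamma=\frac{1-b+4p^2L-L^2}{1/2+4p^2-L}=0.71459\ldots$$
For $u\in[1/2,b]$, put $\lambda=\ln(b/u)\in[0,L]$ and define
$$H(u)=p+\frac\lambda2,\qquad \eta(u)=2p(2+\gamma)+(3-4p)\lambda-\lambda^2,$$
$$J(u)=\eta(u)-\frac{\gamma}{2u},\qquad A(u)=-\gamma J'(u).$$
Their endpoint values, to five decimal places, are as follows.

| $u$ | $H$ | $\eta$ | $J$ | $A$ |
|---|---|---|---|---|
| $1/2$ | 0.38039 | 1.75692 | 1.04232 | 1.09166 |
| $b$ | 0.20711 | 1.12442 | 0.61913 | 1.68392 |

Differentiating with respect to $\lambda$ gives
$$\eta_\lambda=3-4H>1.47,\qquad J_\lambda=3-4H-\frac\gamma{2u}\in(0,\tfrac53),\qquad A_\lambda=\frac\gamma u\Big(1-4H-\frac\gamma u\Big)\in(-2.79,0).\tag{2}$$
Also, $J\ge2H$, because $J-2H$ is concave in $\lambda$ and positive at both endpoints.

For a level $s$, we write $\delta=s-1/2$, $r=1-s$, and $c=c(s)=1/2+\gamma\delta$. For $|\delta|\le0.3$, let
$$\tau^0_\delta=H+\delta J,\qquad\tau_\delta=\max\{\tau^0_\delta+\varepsilon(\delta),0\},\qquad\varepsilon(\delta)=\begin{cases}1.5\,\delta^2,&\delta\ge0,\\-0.8\,\delta^2,&\delta<0.\end{cases}$$
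The correction $\varepsilon$ is what will make derandomization possible. By (2) and the table, $\tau_\delta^0$ is decreasing in $u$, and
$$0<\tau^0_\delta\le s-0.106,\qquad \tau_\delta+\tau_{-\delta}\le2H+1.5\delta^2<1.\tag{3}$$

**Definition 4.1.** *For $t\in[0,1)$, let $h(t,s)=0$ if $s<1/5$ and $h(t,s)=1$ if $s>4/5$. Otherwise, with $u=1/2+|t-c|$, let*
$$h(t,s)=\begin{cases}1,&t<c-p,\\1-\tau_{-\delta}(u),&c-p\le t<c\quad\text{(left branch)},\\\tau_\delta(u),&c\le t<c+p\quad\text{(right branch)},\\0,&t\ge c+p.\end{cases}$$
*Define $h^0$ in the same way, with $\tau^0$ in place of $\tau$.*

By (3), $h$ and $h^0$ are nonincreasing in $t$. Where $0<h<1$, the derivative $\partial h/\partial s$ equals $\Gamma(u,\delta)$ on the right branch and $\Gamma(u,-\delta)$ on the left branch, where
$$\Gamma(u,\delta)=\eta(u)+\delta A(u)+\varepsilon'(\delta)>0.\tag{4}$$
All jumps in $s$ are upward, so $h$ is nondecreasing in $s$.

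Hence, for every survival function $S$, there is a random variable $Y_S\in[0,1]$ with $\Pr[Y_S>t]=h(t,S(t))$ for almost every $t$. Let $R(S)=\mathbb E(Y_S-\mu)^2$. Let $R^0(S)$ be the right side of (1) with $\nu=\mu$ and with $h^0(t,S(t))$ in place of the probability.

**Example 4.2.** The function $h(\cdot,1/2)$ is the survival function of a random phantom $Z$. It has atoms of mass $p$ at $1-b$ and at $b$, an atom of mass about $0.239$ at $1/2$, and density $1/(2\max\{t,1-t\})$ elsewhere in $[1-b,b]$. For the distribution $D_x$ of Section 3, we have $Y_S=\min\{Z,x\}$. The calculation in Appendix A shows that the error is exactly $V$ for every $x\in[1/2,b]$. In contrast, a phantom fixed at $1/2$ has error $1/16$ at $x=1/2$.

Our main result says that no other distribution is worse, and that the randomness can be simulated.

**Theorem 4.3.** *For every $n\ge2$, there are range-respecting truthful estimators $g_n^{\rm ran}$ and $g_n^{\rm det}$ with the following properties.*

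*(i) $g_n^{\rm ran}$ is a lottery over generalized medians, and $\mathbb E(g_n^{\rm ran}(\mathbf x)-\bar x)^2\le V$ for every $\mathbf x\in[0,1]^n$. Moreover,*
$$\mathrm{MMSE}(g_n^{\rm ran})\le\Big(\sqrt V+\frac1{2\sqrt n}\Big)^2.$$

*(ii) $g_n^{\rm det}$ is deterministic, and*
$$\mathrm{MMSE}(g_n^{\rm det})\le\Big(\sqrt V+\frac1{\sqrt{2n}}\Big)^2+\frac{10}{\sqrt{2n}}+\Big(\frac45\Big)^{\lfloor n/2\rfloor}.$$

*Consequently, for both deterministic and randomized truthful estimators, the minimax error lies between $V$ and $V+O(n^{-1/2})$.*

The proof uses two lemmas, which are proved in the appendix. The first handles survival functions that are constant to the left of $c$.

**Lemma 4.4.** *Let $s\in[1/5,4/5]$ and $0\le z\le c+p$. Suppose that a survival function $S'$ equals $s$ on $[0,\min\{c,z\})$ and vanishes on $[z,1]$. Suppose also that $S'(t)\ge1/5$ and $t<c(S'(t))+p$ for $t\in[c,z)$. Then*
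$$R^0(S')\le\begin{cases}V-\delta^2(0.3-0.113\delta-0.511\delta^2),&\delta\ge0,\\V-0.237\delta^2,&\delta<0.\end{cases}$$

For the second, let $\pi_k(s)$ be the probability that an $m$-digit binary number is at least $k$, when its digits are independently $1$ with probability $s$.

**Lemma 4.5.** *Let $0\le k<2^m$ and $0<s<s'\le1$. If $\pi_k(s)\le h(t,s)$, then $\pi_k(s')\le h(t,s')$.*

*Proof of Theorem 4.3.* Steps 1–3 show that
$$R(S)\le V\quad\text{for every }S.\tag{5}$$
The idea is that a counterexample must have a large bias, and a large bias lets us flatten $S$ at little cost and apply Lemma 4.4. Steps 4 and 5 construct the estimators.

**Step 1: Normalization.** Suppose that $R(S)>V$. Write $Y=Y_S$ and $\beta=\mathbb EY-\mu$. We have $h(1-t,1-s)=1-h(t,s)$ unless $t-c(s)\in\{0,\pm p\}$. Since $t-c(S(t))$ is strictly increasing, reflecting the distribution about $1/2$ reflects the law of $Y$. We may therefore assume $\beta\ge0$.

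Let $z$ be the supremum of the $t$ with $h(t,S(t))>0$, or $0$ if there are none. Setting $S=0$ on $[z,1]$ preserves the law of $Y$ and can only lower $\mu$, so it cannot lower $R(S)$. Assume this has been done. Then $Y\le z$, and $S\ge1/5$ on $[0,z)$.

We claim that $S(c(4/5))\le4/5$. Otherwise, let $y=\inf\{t:S(t)\le4/5\}$, so that $b<c(4/5)\le y\le Y\le z$. If $z=y$, then $z-\mu=\int_0^z(1-S)\le1/5$. If $z>y$, then $\sigma=S(z^-)\le4/5$ satisfies $z\le c(\sigma)+p=b+\gamma(\sigma-1/2)$. Hence $z\le y+p$, and
$$z-\mu\le b/5+(z-b)(1-\sigma)\le b/5+\gamma/16<1/5.$$
In both cases $Y-\mu\le1/5<p$, and $\mu-Y\le z-y\le p$ because $\mu\le\mathbb EY$. Thus $R(S)\le p^2<V$, a contradiction.

We can now let $s$ be the smallest $\sigma\in[1/5,4/5]$ with $S(c(\sigma))\le\sigma$. Let $\delta,r,c$ refer to this level, and put $d=\max\{-\delta,0\}$. Then $S\le s$ on $[c,1]$, $S\ge s$ on $[0,\min\{c,z\})$, and $z\le c+p$. If $s>1/5$, then also $z\ge c$.

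**Step 2: The bias is large.** By the monotonicity of $h$, we have $|Y-\min\{c,z\}|\le p$, and for almost every $u\in[1/2,b]$,
$$\Pr\big[|Y-\min\{c,z\}|>u-1/2\big]\le\tau_\delta(u)+\tau_{-\delta}(u).$$
Integration by parts gives
$$v:=\int_{1/2}^b(4u-2)H(u)\,du=2p^3+\frac18-p+\frac L4=V-\frac{p^2}2.\tag{6}$$
By (3), $\mathrm{Var}\,Y\le v+1.5p^2\delta^2$. Since $\mathrm{Var}\,Y+\beta^2>V$,
$$\beta>bp\sqrt{1-3\delta^2}\ge0.146-0.24\delta^2.\tag{7}$$
The last inequality holds at $\delta^2=0$ and $\delta^2=0.09$, and in between by concavity in $\delta^2$.

**Step 3: Flattening.** The function $S'=\min\{S,s\}$ satisfies the hypotheses of Lemma 4.4. Let $\mu'=\int S'$ and $e=\mu-\mu'\ge0$. Since $\mathbb E(Y-\mu')^2=R(S)+2e\beta+e^2$, identity (1) gives
$$R(S)=R^0(S')-2e\beta-e^2+2\int_0^z(t-\mu')\big[h(t,S(t))-h^0(t,S'(t))\big]dt.\tag{8}$$
Let $h^1=\max\{h,h^0\}$. On the left branch, $h^1=h^0$ at levels up to $1/2$, and $h^1=h$ at higher levels. For $t<\min\{c,z\}$, split the bracket in (8) as $X_1+X_2+X_3$, where
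$$X_1=h^1(t,S(t))-h^1(t,s),\qquad X_2=(h-h^1)(t,S(t)),\qquad X_3=(h^1-h^0)(t,s).$$
For $t\in[c,z)$, the bracket is $X_4=(h-h^0)(t,S(t))$.

*Bound 1: the terms $X_2,X_3,X_4$.* The term $X_4$ is negative only where $S(t)<1/2$. There $\mu'\le st+p/2<t$, because $rt\ge rc>0.14$. So these points contribute at most $0$ to (8).

Suppose $\delta\ge0$. Then $X_2=0$, $0\le X_3\le0.8\delta^2$, $X_4\le1.5\delta^2$, and $\mu'\ge sc$. Since $rc=1/4-(1-\gamma)\delta/2-\gamma\delta^2\le1/4$, the three terms contribute at most
$$\delta^2\big[0.8(rc)^2+1.5(p^2+2p\,rc)\big]\le\delta^2(0.27-0.088\delta-0.44\delta^2).\tag{9}$$

Suppose $\delta<0$. Then $X_3=0$ and $X_4\le0$. Also, $-1.5d^2\le X_2\le0$, and $X_2=0$ for $t<c-p$. Since $\mu'\le s(c+p)$ and $rc>0.228$, we have $\mu'-(c-p)\le(1+s)p-rc<0.083$. So the three terms contribute at most
$$1.5\cdot0.083^2\,d^2\le0.011d^2.\tag{10}$$

*Bound 2: the term $X_1$.* Put
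$$K=1.92+0.6d,\qquad\alpha=\gamma(p+dJ(b)),\qquad a(\sigma)=c(\sigma)-p.$$
Fix $t<c$ and consider the nondecreasing function $\sigma\mapsto h^1(t,\sigma)$ on $[s,1]$. By (2) and (4), its slope is at most $\eta(1/2)+dA(1/2)\le K$ for $\sigma\le1/2$. For $\sigma\ge1/2$, its slope is at most $\eta(1/2)+0.3(1.6-A(1/2))\le K$. It does not jump at $\sigma=4/5$, because $H(1/2)-0.3J(1/2)<0.072$ makes $\tau_{-0.3}$ vanish. It jumps by at most $\alpha/\gamma$ where $a(\sigma)=t$, and equals $1$ afterwards. Hence
$$0\le X_1\le K\int_s^{S(t)}\mathbf 1[a(\sigma)\le t]\,d\sigma+\frac\alpha\gamma\,\mathbf 1[a(s)\le t<a(S(t))].$$

Let $y(\sigma)$ be the length of $\{t:S(t)>\sigma\}$, so that $e=\int_s^1y(\sigma)\,d\sigma$. Use Fubini's theorem for the first summand, and substitute $t=a(\sigma)$ in the second:
$$\int(t-\mu')X_1\,dt\le\int_s^1\mathbf 1[a(\sigma)<y(\sigma)]\Big[K\int_{a(\sigma)}^{y(\sigma)}(t-\mu')_+\,dt+\alpha\,(a(\sigma)-\mu')_+\Big]d\sigma.$$
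For $y=y(\sigma)$ we have $y\le c$ and $\mu'\ge sy$. Therefore $(t-\mu')_+\le y\,(r-(y-t)/c)_+$ for $t\le y$. With $\omega=(r-(y-a(\sigma))/c)_+$, the bracket is at most
$$y\Big[\frac{Kc(r^2-\omega^2)}2+\alpha\omega\Big]\le y\Psi,\qquad\text{where }\ \Psi=\frac{Kcr^2}2+\frac{\alpha^2}{2Kc}.$$
So $X_1$ and the terms $-2e\beta-e^2$ together contribute at most
$$2e(\Psi-\beta)-e^2\le(\Psi-\beta)_+^2.\tag{11}$$

*Combining the bounds.* If $\delta\ge0$, then $rc\le1/4$ and $c\ge1/2$ give $\Psi\le0.1315-0.24\delta$, which is less than $\beta$ by (7). Lemma 4.4 and (9) now yield
$$R(S)-V\le\delta^2(-0.03+0.025\delta+0.071\delta^2)\le0.$$

If $\delta<0$, then $Kc\le0.96-1.07d-0.42d^2$ and $r=1/2+d$, so
$$Kcr^2/2\le0.12+0.347d-0.1d^2-0.74d^3.$$
The function $\alpha^2/(2Kc)$ is convex in $d$, since $\alpha$ is affine and $Kc$ is positive and concave. It is below $0.0115$ at $d=0$ and below $0.0658$ at $d=0.3$, so it is at most $0.0115+0.181d$. With (7), we obtain
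$$\begin{aligned}\Psi-\beta-0.47d&\le-0.0145+0.058d+0.14d^2-0.74d^3\\&=-0.74\,d\,(d-0.2)^2-(0.0145-0.0876d+0.156d^2)<0,\end{aligned}$$
as the last quadratic has negative discriminant. Lemma 4.4, (10), and (11) yield
$$R(S)-V\le d^2(-0.237+0.011+0.47^2)\le0.$$
Both cases contradict $R(S)>V$. This proves (5).

**Step 4: The randomized estimator.** Let $\hat S(t)$ be the fraction of reports above $t$. Draw $U$ uniformly from $(0,1)$, and accept $t$ if $U<h(t,\hat S(t))$. For each $U$, Lemma 2.1 gives an anonymous, range-respecting, truthful estimator, that is, a generalized median. The output has the law of $Y_{\hat S}$, so (5) gives the first bound in (i). The second follows from the triangle inequality in $L^2$ and $\mathrm{Var}\,\bar x\le1/(4n)$.

**Step 5: The deterministic estimator.** Let $m=\lfloor n/2\rfloor$ and $W(t)=\sum_{i\le m}2^{m-i}\xi_i(t)$. Now let $\hat S(t)$ be the fraction of the *last* $n-m$ reports that are above $t$. Accept $t$ if
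$$\hat S(t)>0\quad\text{and}\quad\pi_{W(t)}(\hat S(t))\le h(t,\hat S(t)).$$
This condition is monotone in the first $m$ bits, because $\pi_k$ is nonincreasing in $k$. It is monotone in the other bits by Lemma 4.5. For fixed bits, it is nonincreasing in $t$. So Lemma 2.1 gives a deterministic, range-respecting, truthful estimator.

Condition on the last $n-m$ samples, and let $q(t)$ be the probability that $t$ is accepted. If $\hat S(t)\notin[1/5,4/5]$, then $q(t)=h(t,\hat S(t))$. Otherwise $q(t)=\pi_k(S(t))$, where $k\in\{0,\dots,2^m\}$ is the least index with $\pi_k(\hat S(t))\le h(t,\hat S(t))$. The gap in this inequality is at most $(4/5)^m$, which bounds the probability of a single binary string.

Conditioning on the leading digit gives $0\le\pi_k'\le10$ on $[0.1,0.9]$, by induction on $m$. If $S(t)$ lies outside this interval, then $10|S(t)-\hat S(t)|\ge1$. In all cases,
$$|q(t)-h(t,\hat S(t))|\le(4/5)^m+10\,|S(t)-\hat S(t)|.$$
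We have $\mathbb E|S(t)-\hat S(t)|\le1/\sqrt{2n}$ and $\int_0^12|t-\mu|\,dt\le1$. So (1) gives
$$\mathrm{MSE}(g_n^{\rm det},D)\le\mathbb E(Y_{\hat S}-\mu)^2+(4/5)^m+10/\sqrt{2n}.$$
Bounding the first term as in Step 4 proves (ii). The final claim follows from Theorem 3.1. ∎

By Theorem 3.1(iii), the guarantee of $g_n^{\rm ran}$ on individual inputs is exactly optimal for every even $n$.

## 5. Discussion

The limiting error of $1/16$ for generalized medians has two sources. A part equal to $V$ is forced by truthfulness, and the rest comes from requiring determinism and anonymity together.

Several questions remain. We have not determined the order of the lower-order term, and the constant in Theorem 4.3(ii) is not optimized. We also do not characterize all optimal estimators. Finally, our lower bound uses truthfulness for all single-peaked utilities. It does not cover randomized estimators that need only be truthful for one known utility function, such as distance.

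## A. Proof of Lemma 4.4

For a survival function $S$, define
$$N_S(x)=\int_0^x(1-S(t))\,dt,\qquad B_S(x)=\int_0^x\big(h^0(t,S(t))-S(t)\big)dt.$$
The function $x\mapsto R^0(S\mathbf 1_{[0,x)})$ is absolutely continuous, and almost everywhere
$$\frac{d}{dx}R^0(S\mathbf 1_{[0,x)})=2\big[N_S(x)\,h^0(x,S(x))-B_S(x)\,S(x)\big].\tag{12}$$
We first treat the constant function $S=s$, and then compare $S'$ with it.

**The constant function.** Let $\varphi(x)=R^0(s\mathbf 1_{[0,x)})$. On $[1/2,b]$ we have $\int\lambda\,du=p-L/2$ and $\int\lambda^2du=2p-L-L^2/2$. Hence
$$T:=\int_{1/2}^bH=\frac14-\frac{H(1/2)}2,\qquad I:=\int_{1/2}^bJ=p-2p^2L+\frac{L^2}2+\gamma\Big(2p^2-\frac L2\Big).$$
The definition of $\gamma$ is equivalent to $2I=b-\gamma/2$, so $I=0.17490\ldots$

Let $Z$ have survival function $h^0(\cdot,s)$. Then $\mathbb EZ=c+2I\delta$ and $\mathbb E(Z-c)^2=v$, with $v$ as in (6). For $x=u+\gamma\delta$ with $u\in[1/2,b]$, we claim that
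$$B_s(x)=uH+\delta B_1-\gamma\delta^2,\qquad\text{where }\ B_1=\gamma H+uJ-4uH.$$
Indeed, (2) gives $B_1'=J-1$, so both sides have derivative $\tau^0_\delta-s$ in $u$. At $u=b$ we have $B_1(b)=\gamma(p+2pb-1/2)=0$, and the left side is $\mathbb EZ-s(c+p)=bp-\gamma\delta^2$.

By (12), $\varphi'(x)=-2P(u)$, where $P(u)=sB_s(x)-rx\,\tau^0_\delta(u)$. Expanding in $\delta$, the constant and linear terms cancel:
$$P=\delta^2\big[P_2+\gamma\delta(J-1)\big],\qquad P_2=B_1+\gamma H+(u-\gamma/2)J-\gamma/2.$$
Since $J'=-A/\gamma<-1.5$ and $J''<0$ by (2), we have
$$P_2''=3J'+\gamma/(2u^2)+(u-\gamma/2)J''<0.$$
The table gives $P_2(1/2)>0.09$ and $P_2(b)>0.007$, so $P_2>0$ throughout. Using $J(b)\le J\le J(1/2)$, we conclude that
$$2p\max_u\,(-P(u))_+\le\begin{cases}0.113\,\delta^3,&\delta\ge0,\\0.004\,\delta^2,&\delta<0.\end{cases}\tag{13}$$

Next we compute $\varphi(c)$. Splitting into variance and squared bias, and using (6),
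$$\varphi(c+p)=v-4I^2\delta^2+(bp-\gamma\delta^2)^2=V+O(\delta^2).$$
As $P=O(\delta^2)$, also $\varphi(c)=V+O(\delta^2)$. On the other hand, $\varphi(c)$ is the polynomial in $\delta$ given by
$$\varphi(c)=\mathbb E\big(rc-(c-Z)_+\big)^2=(rc)^2-2rc\,(T-I\delta)+\int_{1/2}^b(2u-1)(H-\delta J)\,du.$$
Here $rc=1/4-\kappa\delta-\gamma\delta^2$, with $\kappa=(1-\gamma)/2$. Collecting the terms of degree at least two gives
$$\varphi(c)=V-\delta^2\big[I^2+\gamma H(1/2)-(\gamma\delta+\kappa-I)^2\big].\tag{14}$$
We have $I^2+\gamma H(1/2)>0.302$ and $\kappa-I=-0.0322\ldots$ The square in (14) is at most $0.061$ if $\delta<0$, and at most $0.511\delta^2+0.002$ if $\delta\ge0$. In view of (13) and (14), it suffices to prove
$$R^0(S')\le\varphi(c)+2p\max_u\,(-P(u))_+.\tag{15}$$

**The comparison.** For $x<c$ we have $B_s(x)\le N_s(x)$, and $h^0(x,s)\ge s$ by (3). So $\varphi$ is nondecreasing on $[0,c]$ by (12), which proves (15) when $z\le c$.

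Suppose $z>c$. For $t\in[c,z)$, put
$$\Delta(t)=s-S'(t),\qquad u(t)=1/2+(t-c)+\gamma\Delta(t)\in[1/2,b).$$
Then $h^0(t,S'(t))=\tau^0_\delta(u(t))-\Delta(t)J(u(t))$. Fix $x\in[c,z)$, and let $k=\tau^0_\delta(u(x))/s\in[0,1]$. The ratio $\tau^0_\delta/s=J-(J-2H)/(2s)$ is nondecreasing in $s$, so $h^0(x,S'(x))\le kS'(x)$. The derivative (12) for $S'$ is therefore at most $2S'(x)[kN_{S'}(x)-B_{S'}(x)]$.

Let $G(u)=kr+s-\tau^0_\delta(u)$, an increasing function. Then
$$kN_{S'}(x)-B_{S'}(x)=kN_s(c)-B_s(c)+\int_c^x\big[G(u(t))+\Delta(t)\big(J(u(t))+k-1\big)\big]dt.\tag{16}$$
Since $u(t')-u(t)\ge t'-t$ for $t'>t$, every nonnegative measurable $f$ satisfies $\int_c^xf(u(t))\,dt\le\int_{1/2}^{u(x)}f$. Apply this to $G-G(1/2)$ and to $(J+k-1)_+$. The integral in (16) is then at most
$$\int_{1/2}^{u(x)}G+\Delta(x)\Big[\int_{1/2}^b(J+k-1)_+-\gamma G(1/2)\Big].$$
The bracket is negative. Indeed, $(J+k-1)_+\le kJ+(J-1)_+$ bounds its first term by $0.175k+0.009$, whereas (3) gives $\gamma G(1/2)\ge0.142k+0.075$.

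Thus (16) is at most
$$kN_s(c)-B_s(c)+\int_{1/2}^{u(x)}G=(kN_s-B_s)\big(u(x)+\gamma\delta\big)=-P(u(x))/s.$$
Since $S'(x)\le s$, the derivative (12) is at most $2(-P(u(x)))_+$. Integrating over $[c,z)$, which has length at most $p$, proves (15). ∎

## B. Proof of Lemma 4.5

Let $\Pi$ be the smallest set of polynomials in $s$ that contains $0$ and $1$ and is closed under $\pi\mapsto s\pi$ and $\pi\mapsto s+r\pi$. Conditioning on the leading digit shows that $\pi_k\in\Pi$. The members of $\Pi$ map $[0,1]$ to $[0,1]$, and $\Pi$ is closed under the duality $\pi(s)\mapsto1-\pi(1-s)$.

**Lemma B.1.** *Let $\pi\in\Pi$, $s\in[1/5,4/5]$, and $M=4/3+10|\delta|/3$. Then $\pi'(s)\le M$. If $\pi(s)<s$, then also $\pi'(s)\le\pi(s)/s+sM$.*

*Proof.* If $\pi(s)<s$, then $\pi=s\rho$ for some $\rho\in\Pi$, so the second claim follows from the first. For the first, duality lets us assume $s\ge1/2$. Then $M=(10s-1)/3\le7/3$. We begin by showing that
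$$(j+1)s^j+s^jrM\le M\qquad\text{for all }j\ge1.\tag{17}$$
For $j=1$, we have $(1-sr)M\ge3M/4\ge2s$. For $j\ge2$, the ratio of the two sides is at most $s^j(j+1+7r/3)/M$. The logarithmic derivative of this expression is at least $2/s-7/9-5/(4s)>0$, so it suffices to check $s=4/5$. There, $(4/5)^j(j+22/15)$ is largest at $j=3$, where it is below $2.29<7/3$.

Now induct on the number of operations used to build $\pi$. A nonconstant $\pi$ satisfies $\pi=s^j(s+r\rho)$ or $1-\pi=r^j(1-s\rho)$, where $j\ge1$ and $\rho\in\Pi$ needs fewer operations. In the first case, $0\le\rho\le1$ and $\rho'\le M$ give
$$\pi'\le\max\{(j+1)s^j,\ js^{j-1}\}+s^jrM\le M.$$
Here we used (17) for $j$ and $j-1$, or $1\le2s$ if $j=1$. In the second case,
$$\pi'\le\max\{(j+1)r^j,\ jr^{j-1}\}+r^jsM\le1+M/4\le M.\qquad∎$$

**Lemma B.2.** *If $\pi\in\Pi$, $s\in[1/5,4/5]$, $u\in[1/2,b]$, and $\pi(s)=\tau_\delta(u)$, then $\pi'(s)<\Gamma(u,\delta)$.*

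*Proof.* We have $\eta\ge1.124+1.82\lambda$, and $A\ge1.68-2.79\lambda$ by (2). So for $\delta\ge0$,
$$\Gamma\ge1.124+4.68\delta+(1.82-2.79\delta)\lambda.$$
If $\delta\ge0.2$, this exceeds $M$.

If $0\le\delta\le0.2$, then $\tau_\delta<s$ by (3). Using $J\le J(b)+5\lambda/3$, we get $\tau_\delta/s\le0.415+0.41\delta+3\delta^2+1.2\lambda$. Also, $sM=2/3+3\delta+10\delta^2/3$. Lemma B.1 gives
$$\pi'(s)\le1.082+4.68\delta+1.2\lambda<\Gamma.$$

If $\delta=-d<0$, then $J\ge2H$ gives $\tau_\delta\le2Hs<s$. So $\pi'(s)\le2H+2/3+d/3-10d^2/3$. Since $\eta\ge2H+0.71$ and $A\le1.684$, we have $\Gamma\ge2H+0.71-0.084d$. Hence
$$\Gamma-\pi'(s)\ge0.043-0.42d+3.3d^2>0.\qquad∎$$

*Proof of Lemma 4.5.* Suppose that $\pi_k(s')>h(t,s')$. Let $s_0$ be the supremum of the $\sigma\in[s,s']$ with $\pi_k(\sigma)\le h(t,\sigma)$. Since $h(t,\cdot)$ is nondecreasing and $\pi_k$ is continuous, we have $s_0<s'$ and
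$$\pi_k(s_0)=h(t,s_0)=h(t,s_0^+).$$
This common value is positive because $k<2^m$ and $s_0>0$. It is below $1$ because $h(t,s')<1$. So $s_0\in[1/5,4/5)$, and immediately to the right of $s_0$ the function $h(t,\cdot)$ follows one of its two branches.

By (4) and Lemma B.2, its right derivative at $s_0$ exceeds $\pi_k'(s_0)$. On the left branch, we apply that lemma to the dual of $\pi_k$ at $1-s_0$. Thus $h(t,\sigma)>\pi_k(\sigma)$ for $\sigma$ slightly above $s_0$, contradicting the choice of $s_0$. ∎
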